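# How Long a Window Does Universal Viterbi Lossy Compression Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lossy compressor of Jalali, Montanari and Weissman takes its Viterbi coefficients from a finite program. This program minimizes order-$k$ conditional entropy plus distortion over stationary joint distributions on a window of length $\ell$. For block length $n$, with $k\to\infty$ and $k=o(\log n)$, we determine the limit of its value when $\ell/k\to c$, for every finite-alphabet stationary ergodic source. For $1<c<\infty$, the mutual information rate in the rate-distortion formula is replaced by $[\bar I(\mathbf X;\mathbf Y)-\bar H(\mathbf Y|\mathbf X)/(c-1)]^+$. Except in a trivial case, the value tends to the rate-distortion optimum if and only if $\ell/k\to\infty$. The compressor itself can fail with a short window. With the original choice $\ell=k+1$, it codes a fair coin at rate tending to zero and Hamming distortion tending to $1/2$. Finally, we show that imposing stationarity on the test channel, rather than on the joint distribution, gives a compressor that is universal for stationary ergodic sources as soon as $\ell-k\to\infty$.

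## I. Introduction

Let $\mathbf X=\{X_i\}$ be a stationary ergodic source over a finite alphabet $\mathcal X$, to be reproduced in a finite alphabet $\mathcal Y$ under a single-letter distortion measure $d$. At slope $\alpha>0$, the best achievable combination of rate and distortion is
$$F=\min_D\,[R(\mathbf X,D)+\alpha D],$$
where $R(\mathbf X,D)$ is the rate-distortion function. A fixed-slope scheme is universal if it attains $F$ for every such source. One universal scheme [3], [4] searches for the sequence minimizing
$$\mathcal E(y^n)=H_k(y^n)+\alpha d_n(x^n,y^n)$$
and describes it losslessly. Here $H_k$ is the conditional empirical entropy of order $k$, and $d_n$ is the distortion per letter.

Jalali, Montanari and Weissman [1] observed that this search reduces to the Viterbi algorithm once $H_k$ is linearized at the right count matrix. To locate that matrix, they minimize the same cost over joint distributions of a source window and a reconstruction window. The distribution must satisfy a stationarity condition and agree with the empirical distribution of the source. In [1] the window has length $\ell=k+1$, and universality is asserted for Markov sources, with proofs in outline. The later paper [2, Theorem 2] proves universality for stationary ergodic sources when $k\to\infty$, $k=o(\log n)$, $\ell=o(n^{1/4})$ and $k=o(\ell)$.

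The difference between these two windows matters. The trellis has about $|\mathcal Y|^k$ states, while the program has $(|\mathcal X||\mathcal Y|)^\ell$ variables. Thus the size of the program is polynomial in that of the trellis exactly when $\ell=O(k)$. To our knowledge, it has not been asked what the program computes in this range.

In this paper we answer that question, for $k\to\infty$ and $k=o(\log n)$. If $\ell/k\to c\in(1,\infty)$, the value of the program converges almost surely to
$$G(c)=\min_{(\mathbf X,\mathbf Y)}\left\{\left[\bar I(\mathbf X;\mathbf Y)-\frac{\bar H(\mathbf Y|\mathbf X)}{c-1}\right]^++\alpha\,\mathrm E\,d(X_1,Y_1)\right\},\tag{1}$$
where bars denote rates and $\mathbf Y$ is jointly stationary with $\mathbf X$. This limit is strictly below $F$, unless the least possible distortion is attainable at rate zero.

A wrong value need not lead to bad coefficients, so we also analyze the compressor. For $\ell=k+1$ it fails on a fair coin, whichever minimizer is used. This disproves [1, Theorem 2]. For each finite $c$, it fails for all $\ell\le ck$ on a Markov source under erasure distortion, provided that transitions unused by the minimizer receive diverging coefficients. In this sense the condition $k=o(\ell)$ of [2] cannot be weakened. However, a change in the linear constraints replaces that condition by $\ell-k\to\infty$. The new program also bounds the cost of its compressor on every individual sequence.

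Several ingredients are borrowed. The construction behind (1) forbids words at random, as in McGoff's random subshifts of finite type [8], and is analyzed by a soft-covering argument in the tradition of [6], [7]. De Bruijn sequences are a known example of complex sequences with $H_k=0$ [10], although that effect requires $k$ of order $\log n$. The new constraints are a finite-window form of the classical notion of a channel with finite input memory and anticipation [11]. Different linear constraints, which force a joint chain to couple two given Markov chains, are used in [9].

Section II fixes the notation and describes the program. Section III proves (1), and Section IV draws its consequences for the window length. Section V gives the sources on which the compressor fails, and Section VI presents the modified program. Section VII lists some open questions. Four auxiliary lemmas are proved in the appendices.

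## II. Notations and definitions

Logarithms are natural, and $h$ is the binary entropy function. We assume $|\mathcal X|,|\mathcal Y|\ge2$ and $0\le d\le\|d\|<\infty$, and we put $D_{\min}=\mathrm E\min_y d(X_1,y)$. Throughout,
$$k=k_n\to\infty,\qquad k=o(\log n),\qquad \ell=\ell_n\ge k+1.\tag{2}$$

Empirical distributions are cyclic, and $\hat p_\ell$ is the empirical distribution of the $\ell$-windows of $x^n$. A distribution of $Y^{k+1}$ is written as a matrix $\mathbf m$ with entries $m_{\beta,\mathbf b}=\mathrm P(Y^k=\mathbf b,Y_{k+1}=\beta)$. We let $H(\mathbf m)=H(Y_{k+1}|Y^k)$, so that $H_k(y^n)$ is $H(\mathbf m)$ at the empirical matrix of $y^n$.

A distribution on words of length $\ell$ is *stationary* if its first $\ell-1$ letters and its last $\ell-1$ letters have the same law. It is then the marginal of a stationary Markov chain of order $\ell-1$, its *Markov extension* [1, Appendix A].

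For a stationary $p$ on $\mathcal X^\ell$, the window program of [1], [2] is
$$(\mathrm W):\qquad G_{k,\ell}(p)=\min\,[H(\mathbf m)+\alpha\,\mathrm E\,d(X_1,Y_1)].$$
The minimum is over stationary laws of $(X^\ell,Y^\ell)$ with $X^\ell\sim p$, and $\mathbf m$ is the law of $Y^{k+1}$. Marginalizing shows that the value is nondecreasing in $\ell$. The joint empirical distribution of any pair $(x^n,y^n)$ is feasible, so
$$G_{k,\ell}(\hat p_\ell)\le\mathcal E(y^n)\quad\text{for all }y^n.\tag{3}$$

From a minimizing $\mathbf m$, the encoder forms the partial derivatives of $H$,
$$\lambda_{\beta,\mathbf b}=\min\Big\{\Lambda_n,\ \log\frac{\sum_{\beta'}m_{\beta',\mathbf b}}{m_{\beta,\mathbf b}}\Big\},\tag{4}$$
with $\lambda_{\beta,\mathbf b}=\Lambda_n$ whenever $m_{\beta,\mathbf b}=0$. The cap $\Lambda_n\in(0,\infty]$ is any deterministic sequence tending to infinity. In particular, $\Lambda_n\equiv\infty$ is allowed. As in [1, Section V], the Viterbi algorithm then returns a minimizer $\hat x^n$ of
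$$\sum_{i=k+1}^n\lambda_{y_i,y_{i-k}^{i-1}}+\alpha\sum_{i=1}^nd(x_i,y_i).\tag{5}$$

A *joining* is a stationary pair $(\mathbf X,\mathbf Y)$, not necessarily ergodic, whose first component is the source. For a joining we abbreviate
$$D=\mathrm E\,d(X_1,Y_1),\qquad \bar I=\bar H(\mathbf Y)-\bar H(\mathbf Y|\mathbf X)=\bar H(\mathbf X)-\bar H(\mathbf X|\mathbf Y).$$
These quantities are affine in the law of the joining.

Suppose that stationary pairs converge in distribution to $(\mathbf X,\mathbf Y)$, and that $N=N_n\to\infty$. Writing $H^{(n)}$ for entropy under the $n$th pair, and splitting into sub-blocks of fixed length, we get
$$\limsup_n\tfrac1NH^{(n)}(Y^N)\le\bar H(\mathbf Y),\qquad\limsup_n\tfrac1NH^{(n)}(Y^N|X^N)\le\bar H(\mathbf Y|\mathbf X).\tag{6}$$
The same holds with the components exchanged, and for joint entropy. Likewise, on the compact set of joinings, $\bar H(\mathbf Y|\mathbf X)$ is upper semicontinuous and $\bar I$ is lower semicontinuous. Hence the minimum in (1) is attained.

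We use the process form of the source coding theorem [5],
$$F=\min\,[\bar I+\alpha D]=\inf\,[\bar H(\mathbf Y)+\alpha D],\tag{7}$$
where both optimizations are over joinings. We extend (1) by $G(1)=\alpha D_{\min}$ and $G(\infty)=F$. For $1<c<\infty$ we put $\theta=c/(c-1)$, so that the bracket in (1) equals $\bar H(\mathbf Y)-\theta\bar H(\mathbf Y|\mathbf X)$.

Finally, for stationary processes, $\mathbf Z^{(n)}\Rightarrow\mathbf Z$ means that both the finite-dimensional distributions and the entropy rates converge. The next lemma is a form of the entropy estimation theorem of [12]. It is proved in Appendix A.

**Lemma 1.** If $\ell\to\infty$ and $\ell=o(\log n)$, then almost surely the Markov extensions $\mathbf X^{(n)}$ of $\hat p_\ell$ satisfy $\mathbf X^{(n)}\Rightarrow\mathbf X$.

## III. Limit of the window program

Until the statement of Theorem 1, assume that $\ell/k\to c\in(1,\infty)$. Fix any sequence $\mathbf X^{(n)}\Rightarrow\mathbf X$, and let $p_n$ be the $\ell$-letter marginal of $\mathbf X^{(n)}$.

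**Lemma 2.** $\liminf_nG_{k,\ell}(p_n)\ge G(c)$.

*Proof.* Take the Markov extension of a minimizer of (W), and let $r_n=H(\mathbf m)$. By stationarity and the chain rule,
$$\ell\bar H(\mathbf X^{(n)})-H^{(n)}(X^\ell|Y^\ell)\le I^{(n)}(X^\ell;Y^\ell)\le H^{(n)}(Y^\ell)\le H^{(n)}(Y^k)+(\ell-k)r_n.$$
Pass to a subsequence that attains the lower limit, along which $r_n\to r$ and the extensions converge in distribution. The limit is a joining. Dividing by $k$ and using (6) gives
$$c\bar I\le\bar H(\mathbf Y)+(c-1)r.$$
That is, $r\ge\bar I-\bar H(\mathbf Y|\mathbf X)/(c-1)$. Since also $r\ge0$ and the distortions converge, the lemma follows. ∎

For the upper bound, we start from a joining and delete most of its reconstruction sequences, without disturbing any short source window. Two preparatory lemmas are needed. Both are proved in Appendix A.

**Lemma 3.** For every joining $(\mathbf X,\mathbf Y')$ and every $\epsilon>0$, there is an ergodic joining $(\mathbf X,\mathbf Y)$ with the same distortion and
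$$\bar H(\mathbf Y)\le\bar H(\mathbf Y')+\epsilon,\qquad\bar H(\mathbf Y|\mathbf X)\ge\bar H(\mathbf Y'|\mathbf X),$$
together with stationary pairs $(\mathbf X^{(n)},\mathbf Y^{(n)})\Rightarrow(\mathbf X,\mathbf Y)$.

Fix such pairs, an integer $J$, and a length $\tau=\tau_n\to\infty$. Cut the first $J\tau$ letters of $\mathbf X^{(n)}$ into blocks $U_1,\dots,U_J$ of length $\tau$. Cut those of $\mathbf Y^{(n)}$ into $V_1,\dots,V_J$. Let $P=P_n$ be the joint law of these blocks, and write $U_A=(U_j)_{j\in A}$.

**Lemma 4.** In probability, $d_{J\tau}(U,V)\to D$, and for all $A,B\subseteq\{1,\dots,J\}$,
$$-\frac1\tau\log P(V_B|U_A)\to\psi(A,B):=|A\cap B|\,\bar H(\mathbf Y|\mathbf X)+|B\setminus A|\,\bar H(\mathbf Y).$$

The next lemma performs the deletion.

**Lemma 5.** Fix integers $1\le K<M\le J$ and a number $s$ such that
$$0<s<\bar H(\mathbf Y),\qquad s(M-K)<M\bar H(\mathbf Y|\mathbf X).\tag{8}$$
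For every sufficiently small $\delta>0$ and all large $n$, there are measures $\nu=\nu_n$ on pairs $(u,v)$, of total mass $|\nu|\to1$, with the following properties.

(a) For every set $A$ of $M$ consecutive indices, $\nu(u_A)\le P(u_A)$.

(b) On the support of $\nu$, $d_{J\tau}(u,v)\le D+\delta$.

(c) For every $j>K$ and every value of $(v_{j-K},\dots,v_{j-1})$, at most $e^{\tau(\bar H(\mathbf Y)-s+2\delta)}$ values of $v_j$ occur with it in the support of $\nu$.

*Proof.* Let
$$\kappa=\min\{sK,\ M\bar H(\mathbf Y|\mathbf X)-s(M-K)\}>0,$$
and take $\delta<\kappa$. Let $\mathcal T$ be the set of words of $\mathcal Y^\tau$ with probability at least $e^{-\tau(\bar H(\mathbf Y)+\delta)}$. Let $T$ be the set of pairs $(u,v)$ of positive probability that satisfy the inequality in (b), have every $v_j\in\mathcal T$, and satisfy
$$P(v_B|u_A)\le e^{-\tau(\psi(A,B)-\delta)}\quad\text{for all }A,B.$$
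By Lemma 4, $P(T)\to1$.

For $K<j\le J$ and $z\in(\mathcal Y^\tau)^{K+1}$, let $\xi_j(z)$ be independent random variables. Each equals $e^{s\tau}$ with probability $e^{-s\tau}$, and is zero otherwise. Define
$$\xi(v)=\prod_{j=K+1}^J\xi_j(v_{j-K},\dots,v_j),\qquad\mu(u,v)=P(u,v)\,\mathbf 1_T(u,v)\,\xi(v).$$
Then $\mathrm E\,\xi(v)=1$.

If $\xi(v)$ and $\xi(v')$ have exactly $f$ factors in common, their covariance is $e^{s\tau f}-1$. Let $B=\{j:v_j=v'_j\}$. If $f\ge1$, then $B$ contains the $f$ indices of the common factors, and also the $K$ indices preceding the first of them. Hence $f\le|B|-K$.

Fix a set $A$ of $M$ consecutive indices and a value $u_A$ of positive probability. The ratio $\mu(u_A)/P(u_A)$ has mean $P(T|u_A)$. Its variance is at most
$$\sum_{(u,v)\in T}P(u,v|u_A)\sum_BP(v_B|u_A)\,e^{s\tau(|B|-K)},\tag{9}$$
where the outer sum is over pairs with the given $u_A$. Put $i=|A\cap B|$. Since $s<\bar H(\mathbf Y)$,
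$$\psi(A,B)-s(|B|-K)\ge i\bar H(\mathbf Y|\mathbf X)-s(i-K)\ge\kappa.$$
The last inequality holds at $i=0$ and at $i=M$, and therefore between them by linearity. So (9) is at most $2^Je^{-\tau(\kappa-\delta)}$, and
$$\mathrm E\sum_{u_A}|\mu(u_A)-P(u_A)|\le1-P(T)+2^{J/2}e^{-\tau(\kappa-\delta)/2}\to0.\tag{10}$$

Next fix $j$ and $(v_{j-K},\dots,v_{j-1})$. The number of $v_j\in\mathcal T$ with $\xi_j\ne0$ is binomial, with mean at most $a=e^{\tau(\bar H(\mathbf Y)-s+\delta)}$. By the Chernoff bound, for large $n$ it exceeds $ae^{\tau\delta}$ with probability at most $\exp(-e^{\tau\delta})$. There are at most $J|\mathcal Y|^{K\tau}$ such events. We can therefore fix realizations of $\xi$ for which $\mu$ satisfies (b) and (c), and for which the finitely many sums in (10) tend to zero.

Finally, put
$$\nu(u,v)=\mu(u,v)\prod_A\min\{1,P(u_A)/\mu(u_A)\},$$
where the product is over sets of $M$ consecutive indices. This measure satisfies (a)–(c). The mass removed from $\mu$ is at most $\sum_A\sum_{u_A}[\mu(u_A)-P(u_A)]^+$, which tends to zero. Since $|\mu|\to1$, we get $|\nu|\to1$. ∎

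The measure $\nu$ is not stationary, and its source windows are only approximately correct. The following lemma, proved in Appendix B, removes both defects.

**Lemma 6.** Let $p$ be stationary on $\mathcal X^\ell$, let $L\ge\ell$, and put $N=L-\ell+1$. Let $\nu$ be a nonzero measure on $(\mathcal X\times\mathcal Y)^L$ under which each window $x_i^{i+\ell-1}$, $1\le i\le N$, has marginal at most $p$. Then there is a stationary process $(\tilde X_i,\tilde Y_i,\Phi_i)$, with $\Phi_i\in\{0,\dots,N\}$, such that $\tilde X^\ell\sim p$ and, for $1\le i\le N$:

(a) $\mathrm P(\Phi_1=i)=|\nu|/N$;

(b) given $\Phi_1=i$, the pairs at times $2-i,\dots,N+1-i$ are distributed as the first $N$ pairs of a word drawn from $\nu/|\nu|$.

**Lemma 7.** $\limsup_nG_{k,\ell}(p_n)\le G(c)$.

*Proof.* It suffices to bound the upper limit by $[\bar H(\mathbf Y)-\theta\bar H(\mathbf Y|\mathbf X)]^++\alpha D$ for each ergodic joining supplied by Lemma 3.

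If $\bar H(\mathbf Y|\mathbf X)=0$, use the $\ell$-marginal of $(\mathbf X^{(n)},\mathbf Y^{(n)})$ itself. The bound then follows from $H(\mathbf m)\le H^{(n)}(Y^k)/k$ and (6).

Otherwise, fix $0<s<\min\{\bar H(\mathbf Y),\theta\bar H(\mathbf Y|\mathbf X)\}$. For an integer $t$, put
$$K=t^2,\qquad\tau=\Big\lfloor\frac{k}{K+t+1}\Big\rfloor,\qquad M=\lceil c(K+t+1)\rceil+2,$$
and take $J>M$. As $t\to\infty$ we have $M/(M-K)\to\theta$, so (8) holds for large $t$.

For large $n$ we have $\ell\le(M-1)\tau$, so every $\ell$-window lies within $M$ consecutive blocks. Lemma 6 therefore applies to the measure of Lemma 5, with $p=p_n$, $L=J\tau$ and $N>(J-M)\tau$. The $\ell$-marginal of the resulting process is feasible for (W). Its distortion is at most
$$\frac LN(D+\delta)+(1-|\nu|)\|d\|.$$

To bound its entropy, put $k'=(K+1)\tau$ and $k''=k'+t\tau\le k$. Conditioning reduces entropy, so by stationarity
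$$t\tau\,H(\tilde Y_{k+1}|\tilde Y^k)\le H(\tilde Y_{k'+1}^{k''}|\tilde Y^{k'})\le\log(N+1)+H(\tilde Y_{k'+1}^{k''}|\tilde Y^{k'},\Phi_1).$$
Suppose that $1\le\Phi_1\le N-k$. Then the times $1,\dots,k$ lie in a single word of the support of $\nu$, at known positions. The times $k'+1,\dots,k''$ meet at most $t+1$ blocks of this word. The $K$ blocks preceding these are contained in $\tilde Y^{k'}$. By Lemma 5(c), $\tilde Y_{k'+1}^{k''}$ has at most $e^{(t+1)\tau(\bar H(\mathbf Y)-s+2\delta)}$ possible values.

The remaining values of $\Phi_1$ have total probability at most $1-|\nu|+k/N$. Consequently
$$\limsup_nG_{k,\ell}(p_n)\le\frac{t+1}t\big(\bar H(\mathbf Y)-s+2\delta\big)+\frac{M\log|\mathcal Y|}{J-M}+\frac{\alpha J(D+\delta)}{J-M}.$$
Let $\delta\to0$, then $J\to\infty$, then $t\to\infty$. Finally let $s$ increase to $\min\{\bar H(\mathbf Y),\theta\bar H(\mathbf Y|\mathbf X)\}$. ∎

We will use a simple operation on joinings, which we call *adding noise*. Order $\mathcal Y$ cyclically, and replace each $Y_i$ by its successor independently with probability $\epsilon$. This does not increase $\bar I$, and it increases $D$ by at most $\epsilon\|d\|$. The new joining has $\bar H(\mathbf Y|\mathbf X)\ge h(\epsilon)$.

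**Theorem 1.** Let $\mathbf X$ be stationary and ergodic. Assume (2), and let $\ell/k\to c\in[1,\infty]$. Then
$$G_{k,\ell}(\hat p_\ell)\to G(c)\quad\text{a.s.}$$
The same limit holds when $\hat p_\ell$ is replaced by the true distribution of $X^\ell$.

*Proof.* For $1<c<\infty$, combine Lemmas 1, 2 and 7. For the true distribution, take $\mathbf X^{(n)}=\mathbf X$.

Let $c=1$. The lower limit is at least $\alpha D_{\min}$. By monotonicity in $\ell$, the upper limit is at most $G(c')$ for every rational $c'>1$. Add noise to the letterwise reconstruction that attains $D_{\min}$. For $c'$ close to 1, the bracket in (1) is then negative, so $G(c')\le\alpha(D_{\min}+\epsilon\|d\|)$. Now let $\epsilon\to0$.

Let $c=\infty$. By monotonicity, the lower limit is at least $G(c')$ for every integer $c'\ge2$, and (7) gives
$$G(c')\ge F-\frac{\log|\mathcal Y|}{c'-1}.\tag{11}$$
For the true distribution every joining is feasible, so the upper limit is at most $F$ by (7). For $\hat p_\ell$, the same bound follows from (3) and Lemmas 9 and 10 below, whose proofs do not use this theorem. ∎

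**Remark:** The factor $\theta$ comes from a count of constraints. A typical source window is compatible with about $e^{\ell\bar H(\mathbf Y|\mathbf X)}$ reconstructions. Only $\ell-k$ constraints of span $k+1$ fit inside the window. Each constraint can therefore remove $\ell\bar H(\mathbf Y|\mathbf X)/(\ell-k)$ nats before the window runs out of reconstructions. On a long sequence, each can remove only $\bar H(\mathbf Y|\mathbf X)$.

## IV. How long must the window be?

If $F=\alpha D_{\min}$, then the least distortion is attainable at rate zero, and $G(c)=F$ for all $c$. This is the only case in which a window proportional to $k$ gives the right value.

**Corollary 1.** Let $\mathbf X$ be stationary and ergodic, with $F>\alpha D_{\min}$. Then $G(c)<F$ for every finite $c$. Hence, under (2), $G_{k,\ell}(\hat p_\ell)\to F$ a.s. if and only if $\ell/k\to\infty$.

*Proof.* The case $c=1$ is the hypothesis. Let $c>1$, and take a joining with $\bar I+\alpha D=F$.

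Suppose that $\bar I>0$. Adding a small amount of noise gives
$$G(c)\le F-\frac{h(\epsilon)}{c-1}+\alpha\epsilon\|d\|.$$
This is less than $F$ for small $\epsilon$, because $h(\epsilon)/\epsilon\to\infty$.

Suppose that $\bar I=0$, so that $D>D_{\min}$. Mix the joining with one that attains $D_{\min}$, giving the latter weight $\eta=h(\epsilon)/((c-1)\log|\mathcal X|)$. The mixture has information rate at most $\eta\log|\mathcal X|$. After adding noise, the bracket in (1) is nonpositive. Thus, for small $\epsilon$,
$$G(c)\le\alpha\big[D-\eta(D-D_{\min})+\epsilon\|d\|\big]<F.$$

For the last assertion, apply Theorem 1 along subsequences on which $\ell/k$ converges in $[1,\infty]$. ∎

For long windows, the deficit is governed by the randomness of the optimal test channel.

**Corollary 2.** Suppose that every joining with $\bar I+\alpha D=F$ has $\bar I>0$. Let $H^*$ be the largest value of $\bar H(\mathbf Y|\mathbf X)$ among these joinings. Then
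$$\lim_{c\to\infty}(c-1)\big(F-G(c)\big)=H^*.$$

*Proof.* The optimal joinings form a compact set, so $H^*$ is attained. Substituting a maximizer in (1) gives $F-G(c)\ge H^*/(c-1)$ for large $c$.

Conversely, let $H_c$ be the conditional entropy rate of a minimizer in (1). By (7), $F-G(c)\le H_c/(c-1)$. These minimizers satisfy $\bar I+\alpha D\le F+\log|\mathcal Y|/(c-1)$, so their limit points as $c\to\infty$ are optimal joinings. Upper semicontinuity gives $\limsup H_c\le H^*$. ∎

For a memoryless source, (1) reduces to a single letter. Indeed, the bracket equals $\theta\bar I-(\theta-1)\bar H(\mathbf Y)$. We have $\bar I\ge I(X_1;Y_1)$ and $\bar H(\mathbf Y)\le H(Y_1)$, with equality for memoryless test channels. Therefore
$$G(c)=\min_{P_{Y|X}}\big\{[H(Y)-\theta H(Y|X)]^++\alpha\,\mathrm E\,d(X,Y)\big\}.$$
The functional $H(Y)-\theta H(Y|X)$ appears, with $0\le\theta\le1$, in work on the information bottleneck [14]. Here $\theta>1$.

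For a fair coin under Hamming distortion, Fano's inequality and the binary symmetric test channel give
$$G(c)=\min_{0\le D\le1/2}\big\{[\log2-\theta h(D)]^++\alpha D\big\}.$$
For example, with $\ell=2k$ the program treats a distortion of about $0.11$ as attainable at rate zero.

## V. Viterbi coder with a short window

We now turn from the value of (W) to the output of the coder. In this section $\mathcal Y=\{0,1\}$. The source letters are bits or erasures $*$. The distortion is Hamming on bits, and $d(*,\cdot)=0$, as in binary erasure quantization [13]. Given the positions of the erasures, the remaining letters are independent fair bits. Their limiting frequency is $\rho>0$. A fair coin is the case with no erasures.

Consider the test channel that flips each bit with probability $1/(1+e^\alpha)$ and replaces each erasure by a fair bit. By (7),
$$F\le\rho\,[\log2-\log(1+e^{-\alpha})]=\frac{\alpha\rho}2-\rho\log\cosh\frac\alpha2.\tag{12}$$
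So distortion $\rho/2$ is strictly suboptimal at every slope.

**Lemma 8.** Fix a constant $C$ and a deterministic sequence $\Gamma_n\to\infty$. Suppose that almost surely, for all large $n$, the following two conditions hold.

(a) The minimum of (5) is at most $Cn$.

(b) There is a map $\sigma:\{0,1\}^k\to\{0,1\}$, possibly depending on the data, such that $\lambda_{\beta,\mathbf b}\ge\Gamma_n$ whenever $\beta\ne\sigma(\mathbf b)$.

Then $H_k(\hat X^n)\to0$ and $d_n(X^n,\hat X^n)\to\rho/2$ a.s.

*Proof.* The output departs from the rule $\sigma$ at no more than $n\epsilon_n$ positions $i>k$, where $\epsilon_n=C/\Gamma_n$. Fano's inequality gives $H_k(\hat X^n)\le h(\epsilon_n+k/n)$ for large $n$.

The output is determined by $\sigma$, its first $k$ letters, and the positions of the departures. It therefore lies in a deterministic set of size at most
$$2^{2^k+k}e^{nh(\epsilon_n)}=e^{o(n)}.$$
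Given the erasure positions, the total distortion of any fixed sequence is binomial with success probability $1/2$. Hoeffding's inequality, a union bound over the set, and the Borel–Cantelli lemma complete the proof. ∎

**Theorem 2.** Let $\mathbf X$ be a fair coin under Hamming distortion. Assume (2), and let $\ell=k+1$. For every $\alpha>0$, and every choice of minimizers in (W) and (5),
$$H_k(\hat X^n)\to0,\qquad d_n(X^n,\hat X^n)\to\tfrac12\quad\text{a.s.}$$

*Proof.* Put $\eta=n^{-1/4}$. Split the windows that do not wrap around into $\ell$ classes of disjoint windows, and apply Hoeffding's inequality to each class. Since $2^\ell=n^{o(1)}$, almost surely for all large $n$,
$$\hat p_\ell(a)\ge(1-\eta)2^{-\ell}\quad\text{for all }a\in\{0,1\}^\ell.\tag{13}$$

We first exhibit a feasible point. Let $Y^\ell$ be uniform on the words of even weight. Independently, let $Z^\ell$ be zero with probability $1/2$, and a uniformly chosen unit vector otherwise. Then $X^\ell=Y^\ell\oplus Z^\ell$ is uniform. The joint law is invariant under cyclic shifts, so it is stationary.

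Give this law weight $1-\eta$. By (13), the remainder of $\hat p_\ell$ is a nonnegative stationary measure of mass $\eta$. Pair it with the all-zero reconstruction. Every reconstruction window has even weight, so the entropy term vanishes. Hence
$$G_{k,\ell}(\hat p_\ell)\le\frac\alpha{2\ell}+\alpha\eta.\tag{14}$$

Now take any minimizer, with matrix $\mathbf m$ and distortion $D$. Let $\sigma(\mathbf b)$ be a most likely successor of $\mathbf b$, and define
$$t_1=\sum_{\mathbf b}m_{1-\sigma(\mathbf b),\mathbf b},\qquad t_2=\sum_{\mathbf b}\big[(1-\eta)2^{-\ell}-m_{\sigma(\mathbf b),\mathbf b}\big]^+.$$
Since $h(u)\ge u$ on $[0,1/2]$, we have $H(\mathbf m)\ge t_1\ge2\alpha t_1/\ell$ for large $n$. The union bound, the coupling inequality and (13) give
$$\ell D\ge\mathrm P(X^\ell\ne Y^\ell)\ge\sum_{\beta,\mathbf b}[\hat p_\ell(\mathbf b\beta)-m_{\beta,\mathbf b}]^+\ge\frac{1-\eta}2-t_1+t_2.$$
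Comparing with (14) yields $t_1+t_2\le(\ell+1)\eta$. Thus, for large $n$, every context satisfies
$$m_{\sigma(\mathbf b),\mathbf b}\ge2^{-\ell-1},\qquad m_{1-\sigma(\mathbf b),\mathbf b}\le(\ell+1)n^{-1/4}.$$

A departure from $\sigma$ therefore has coefficient at least $\Gamma_n=\min\{\Lambda_n,\frac15\log n\}$. A sequence that follows $\sigma$ costs at most $n(\log2+\alpha)$ in (5). Lemma 8 applies. ∎

**Remark:** By (12), this contradicts [1, Theorem 2]. The step that fails is [1, Lemma 2]. The Markov extension of a joint window distribution need not have the source as its first component, even if the source is memoryless. For the even-weight law above, that component is a periodic sequence plus sparse noise, with entropy rate at most $h(1/(2\ell))$. The theorem of [2], which assumes $k=o(\ell)$, is not affected.

For longer windows we use erasures. Let $\mathbf X_g$ be the stationary source in which the distances between successive bits are independent and uniform on $\{g,g+1\}$. It is an irreducible aperiodic Markov source of order at most $g+1$, and $\rho=2/(2g+1)$.

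**Theorem 3.** Let $1<c<\infty$, let $g>8c+1$ be an integer, and let the source be $\mathbf X_g$. Assume (2), and let $\ell\le ck$. Then almost surely $G_{k,\ell}(\hat p_\ell)=0$ for all large $n$. With the coefficients (4), for every $\alpha>0$ and every choice of minimizers,
$$H_k(\hat X^n)\to0,\qquad d_n(X^n,\hat X^n)\to\rho/2\quad\text{a.s.}$$

*Proof.* The source emits at most $(g+2)4^{j/g+1}$ words of length $j$. A cyclic window of $x^n$ is a concatenation of at most two such words. Hence the support of $\hat p_\ell$ has size $\Sigma\le2^{2ck/g+o(k)}$. Moreover, any $k$ consecutive letters of a word in this support include at most $k/g+2$ bits.

View $\hat p_\ell$ as a circulation on the de Bruijn graph whose edges are the words of length $\ell$. By repeatedly subtracting a simple cycle, write it as a mixture of uniform distributions on at most $\Sigma$ cycles, each of length at most $\Sigma$. Read each cycle as a cyclic word, and repeat it until its length lies between $2k$ and $\Sigma+2k$. The total number of positions in these words is at most
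$$\Sigma(\Sigma+2k)\le2^{4ck/g+o(k)}.$$

Form reconstructions by keeping the bits and replacing all erasures by independent fair bits. The $k$-windows at two distinct positions then coincide with probability at most $2^{-(k-k/g-2)}$. This is immediate for disjoint windows. For overlapping windows, reveal the letters of their union from left to right. Each filled erasure of the later window must match a letter that has already been revealed.

The probability of any coincidence is thus at most $2^{k((8c+1)/g-1)+o(k)}$, which is less than 1 for large $n$. Fix a filling with no coincidence.

Choose a cyclic word according to the mixture, choose a uniform position in it, and read $\ell$ consecutive pairs. The resulting law is feasible for (W) and has zero distortion. Also, $Y^k$ determines the position and hence $Y_{k+1}$. The value of (W) is therefore zero.

It follows that every minimizer has $H(\mathbf m)=0$. Each context has at most one successor of positive mass, and all other coefficients equal $\Lambda_n$. Since $\mathbf m$ is stationary, its support contains a cycle, along which all coefficients vanish. The minimum of (5) is thus at most $\alpha n$, and Lemma 8 applies. ∎

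**Remark:** The proof also works along subsequences. So, under erasure distortion, the coder defined by (W), (4) and (5) is not universal whenever $\liminf\ell/k<\infty$. Theorem 3 uses the convention in (4) for contexts of zero mass. Theorem 2 does not, since there every context has positive mass.

## VI. How to repair the program?

The stationarity condition in (W) holds only after averaging over source windows. A solution can therefore rely on source windows following one another in an order of its own choosing. We remove this freedom by requiring consistency for each source window separately.

Let $w\ge1$ and $\ell=k+1+2w$. The variable is now a test channel $q(y^{k+1}|a^\ell)$, where $y_i$ reproduces $a_{w+i}$. Call $q$ *consistent* if there is a channel $\bar q$ from $\mathcal X^{\ell-1}$ to $\mathcal Y^k$ such that, for all arguments,
$$\sum_{y_{k+1}}q(y^{k+1}|a^\ell)=\bar q(y^k|a^{\ell-1}),\qquad\sum_{y_1}q(y^{k+1}|a^\ell)=\bar q(y_2^{k+1}|a_2^\ell).\tag{15}$$
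These constraints are linear and do not involve the data. The modified program is
$$(\mathrm C):\qquad G^+_{k,w}(\hat p_\ell)=\min_{q\text{ consistent}}\big[H(\mathbf m)+\alpha\,\mathrm E\,d(X_{w+k+1},Y_{k+1})\big],$$
where $(X^\ell,Y^{k+1})\sim\hat p_\ell\,q$ and $\mathbf m$ is the law of $Y^{k+1}$. By (15), $\mathbf m$ is stationary. The coefficients and the output $\hat x^n$ are again defined by (4) and (5).

**Lemma 9.** For every $n>k$, every $x^n$, and every minimizer of (C),
$$\mathcal E(\hat x^n)\le G^+_{k,w}(\hat p_\ell)+|\mathcal Y|e^{-\Lambda_n}+\frac{1+k\log(n|\mathcal Y|)}n.$$

*Proof.* Extend $x^n$ periodically, and let $q_i=q(\cdot|x_{i-k-w}^{i+w})$ for $1\le i\le n$. By (15), the last $k$ letters under $q_i$ have the same law as the first $k$ letters under $q_{i+1}$. Hence there is an inhomogeneous Markov chain $Y_{1-k},\dots,Y_n$ of order $k$ with $Y_{i-k}^i\sim q_i$ for every $i$.

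The average of the $q_i$ is $\mathbf m$. With the convention $0\cdot\infty=0$, we have $\sum m_{\beta,\mathbf b}\lambda_{\beta,\mathbf b}\le H(\mathbf m)$. Therefore
$$\mathrm E\sum_{i=1}^n\big[\lambda_{Y_i,Y_{i-k}^{i-1}}+\alpha d(x_i,Y_i)\big]\le nG^+_{k,w}(\hat p_\ell).$$
The coefficients are nonnegative, so the minimum of (5) obeys the same bound.

Now put $Z=1+|\mathcal Y|e^{-\Lambda_n}$ and
$$Q(\beta|\mathbf b)=\Big(1-\frac1n\Big)\frac{e^{-\lambda_{\beta,\mathbf b}}}Z+\frac1{n|\mathcal Y|}.$$
Then $\sum_\beta Q(\beta|\mathbf b)\le1$. Gibbs' inequality gives
$$nH_k(\hat x^n)\le-\sum_{i=1}^n\log Q(\hat x_i|\hat x_{i-k}^{i-1})\le k\log(n|\mathcal Y|)+\sum_{i=k+1}^n\lambda_{\hat x_i,\hat x_{i-k}^{i-1}}+n\log Z+1.$$
Add the distortion term, and use $\log Z\le|\mathcal Y|e^{-\Lambda_n}$. ∎

**Lemma 10.** If $\mathbf X$ is stationary and ergodic, and $k,w\to\infty$, then $\limsup_nG^+_{k,w}(\hat p_\ell)\le F$ a.s.

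*Proof.* Given $\epsilon>0$, the source coding theorem provides a block code $f:\mathcal X^j\to\mathcal C\subseteq\mathcal Y^j$ with
$$\frac1j\log|\mathcal C|+\alpha\,\mathrm E\,d_j(X^j,f(X^j))\le F+\epsilon.$$
Apply $f$ to consecutive blocks, with the block boundaries given a uniformly random phase. This channel commutes with the shift. The law of its output on an interval depends only on the input within distance $j$ of that interval. Once $w\ge j$, its marginals therefore satisfy (15).

For this channel,
$$H(\mathbf m)\le\frac1kH(Y^k)\le\frac{\log j+(k/j+2)\log|\mathcal C|}k\to\frac1j\log|\mathcal C|.$$
Its distortion is the mean of $d_j(a,f(a))$ under $\hat p_j$. By the ergodic theorem, this converges a.s. to $\mathrm E\,d_j(X^j,f(X^j))$. Let $\epsilon\to0$ along a sequence. ∎

**Theorem 4.** Let $\mathbf X$ be stationary and ergodic. Assume (2), and let $w=w_n\to\infty$, however slowly. For every choice of minimizers in (C) and (5),
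$$H_k(\hat X^n)+\alpha d_n(X^n,\hat X^n)\to\min_D\,[R(\mathbf X,D)+\alpha D]\quad\text{a.s.}$$
The value of (C) converges a.s. to the same limit.

*Proof.* Lemmas 9 and 10 give the upper bounds. For every integer $c\ge2$, (3) and Theorem 1 with window $ck$ give $\liminf\mathcal E(\hat X^n)\ge G(c)$. By (11), this lower limit is at least $F$. Lemma 9 transfers the lower bound to the value of (C). ∎

**Remark:** Since $k=o(\log n)$, the output can be described in $nH_k(\hat x^n)+o(n)$ nats, by sending its count matrix and its index among the sequences with that matrix. The scheme is therefore universal. The test channel in (C) has $|\mathcal X|^{2w}(|\mathcal X||\mathcal Y|)^{k+1}$ entries. This exceeds the number of variables in [1] by a factor that may grow arbitrarily slowly. Under the condition of [2], the number of variables grows faster than every power of the number of trellis states.

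## VII. Conclusions and open directions

For stationary ergodic sources, and orders $k\to\infty$ with $k=o(\log n)$, we found the limit of the window program at every ratio $\ell/k$. Its value is correct in the limit only if this ratio diverges, unless $F=\alpha D_{\min}$. Moving the stationarity condition to the test channel reduces the requirement to $\ell-k\to\infty$.

Two questions remain. The strict gap in value holds for every nontrivial source, but we proved failure of the coder only for the sources of Section V. It is open whether exact minimizers of (W) also give bad coefficients for a fair coin when $1<c<\infty$. Also, (C) is still a concave minimization, and we do not know whether it can be solved approximately in time polynomial in its size.

## Appendix A: Convergence in distribution and entropy

*Proof of Lemma 1.* The ergodic theorem gives convergence in distribution. The entropy rate of $\mathbf X^{(n)}$ is $H_{\ell-1}(x^n)$, and by (6) its upper limit is at most $\bar H(\mathbf X)$.

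Given its first $\ell-1$ letters, a sequence $x^n$ has probability at least $e^{-nH_{\ell-1}(x^n)}$ under its own empirical chain. Counting empirical distributions and initial words gives
$$|\{x^n:H_{\ell-1}(x^n)\le r\}|\le(n+1)^{|\mathcal X|^\ell}|\mathcal X|^\ell e^{nr}=e^{nr+o(n)}.\tag{16}$$
Take $r<r'<\bar H(\mathbf X)$. The members of this set with source probability at most $e^{-nr'}$ have a total probability that is summable in $n$. By the Shannon–McMillan–Breiman theorem and the Borel–Cantelli lemma, $X^n$ almost surely belongs to the set only finitely often. ∎

*Proof of Lemma 3.* Fix $j$ so large that $H(Y'^{\,j})/j\le\bar H(\mathbf Y')+\epsilon$. Choose an irrational $\gamma\in(1/(j+1),1/j)$ such that the product of the source with the circle rotation by $\gamma$ is ergodic. This excludes only countably many $\gamma$, because the source has countably many eigenvalues.

Let $\omega$ be uniform on $[0,1)$ and independent of the source. Cut the time axis at each $i$ for which $(\omega+i\gamma)\bmod1<\gamma$. The pieces have length $j$ or $j+1$, and the process of cuts has entropy rate zero.

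On each piece of length $r$, independently apply the channel $W_r=P_{Y'^{\,r}|X^r}$, defined arbitrarily on inputs of probability zero. Call the output $\mathbf Y$. The pair $(\mathbf X,\mathbf Y)$ is a factor of the product of an ergodic system with an i.i.d. process, so it is ergodic. Each piece has the same joint law as a block of $(\mathbf X,\mathbf Y')$. Hence the distortion is unchanged, and $\bar H(\mathbf Y)\le H(Y'^{\,j})/j$.

Apply the same cuts and channels to $\mathbf X^{(n)}$ to obtain $\mathbf Y^{(n)}$. The construction has finite range, so the pairs converge in distribution. Let $\pi_r$ be the number of pieces of length $r$ per unit time. Since the cuts have entropy rate zero, for any stationary input the conditional entropy rate of the output is
$$\sum_{r\in\{j,j+1\}}\pi_r\,\mathrm E\,H\big(W_r(\cdot|X^r)\big).$$
For the input $\mathbf X$ this is at least $\bar H(\mathbf Y'|\mathbf X)$, because $H(Y'^{\,r}|X^r)\ge r\bar H(\mathbf Y'|\mathbf X)$ and $\sum_r r\pi_r=1$. The expression is also continuous in the input law. Adding $\bar H(\mathbf X^{(n)})\to\bar H(\mathbf X)$ shows that the joint entropy rates converge. ∎

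*Proof of Lemma 4.* Let $f$ be a function of finitely many coordinates of the pair process. Split an average of $\tau$ shifts of $f$ into averages of a fixed length $r$. Let $n\to\infty$, and then let $r\to\infty$ using the mean ergodic theorem for $(\mathbf X,\mathbf Y)$. This shows that the average converges in $L^1$ to the mean of $f$ under $(\mathbf X,\mathbf Y)$. The distortion claim follows.

The same argument gives convergence of the empirical distributions of every fixed order. Apply (16) with a large fixed order. For every $\epsilon>0$, the block $U_j$ then lies, with probability tending to one, in a set of size at most $e^{\tau(\bar H(\mathbf X)+\epsilon)}$. The corresponding statements hold for $V_j$ and for $(U_j,V_j)$.

Define $\zeta_n=-\frac1\tau\log P(U_A,V_B)$ and
$$\chi(A,B)=|A\cap B|\bar H(\mathbf X,\mathbf Y)+|A\setminus B|\bar H(\mathbf X)+|B\setminus A|\bar H(\mathbf Y).$$
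With probability tending to one, $(U_A,V_B)$ lies in a set of size at most $e^{\tau(\chi+J\epsilon)}$. Hence $[\zeta_n-\chi]^+\to0$ in probability. It also tends to zero in mean, since
$$\mathrm P\big(\zeta_n>J\log(|\mathcal X||\mathcal Y|)+u\big)\le e^{-\tau u}\quad\text{for }u>0.$$

On the other hand, the chain rule gives
$$H(U_A,V_B)\ge H(U,V)-|A\setminus B|H(V_1|U_1)-|B\setminus A|H(U_1|V_1)-(J-|A\cup B|)H(U_1,V_1).$$
Here $H(U,V)\ge J\tau\bar H(\mathbf X^{(n)},\mathbf Y^{(n)})$. Convergence of the entropy rates, together with (6), yields $\liminf\mathrm E\,\zeta_n\ge\chi$. Therefore $\zeta_n\to\chi(A,B)$ in $L^1$.

The lemma follows because $\chi(A,B)-\chi(A,\emptyset)=\psi(A,B)$. ∎

## Appendix B: Restoring stationarity

*Proof of Lemma 6.* Let $\nu_i$ be the marginal of $x_i^{i+\ell-1}$ under $\nu$. We construct a Markov chain with two kinds of states, each carrying a weight and a source window.

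- For $z=(x^L,y^L)$ and $1\le i\le N$, the state $(z,i)$ has weight $\nu(z)/N$ and window $x_i^{i+\ell-1}$.
- For $a\in\mathcal X^\ell$, the state $a$ has weight $p(a)-\frac1N\sum_i\nu_i(a)\ge0$ and window $a$.

Discard the states of weight zero. The states with window $a$ have total weight $p(a)$.

For $i<N$, the state $(z,i)$ moves to $(z,i+1)$. Call the states $(z,N)$ and the states of the second kind *exits*. Call the states $(z,1)$ and the states of the second kind *entries*.

Fix $u\in\mathcal X^{\ell-1}$. Since $p$ is stationary, the states whose window ends with $u$ have the same total weight as the states whose window begins with $u$. The forced moves pair off equal weights from these two sets. Hence the exits ending with $u$ have the same total weight as the entries beginning with $u$. Let each such exit move to such an entry, with probability proportional to the weight of the entry. The weights are then an invariant distribution.

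Run the chain in this distribution. In state $(z,i)$, emit $(\tilde X,\tilde Y,\Phi)=(x_i,y_i,i)$. In state $a$, emit $(a_1,y_0,0)$, where $y_0$ is a fixed letter. Successive windows overlap in $\ell-1$ letters, so the window at time 1 is $\tilde X^\ell$. Its law is therefore $p$. Properties (a) and (b) follow from the weights and the forced moves. ∎
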